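# Ranks and sub-sampling under independence: mean, variance and limit law for every sub-sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collet estimates a $d$-dimensional copula by averaging the rank arrays of all sub-samples of size $m$ from a sample of size $n$. Under independence and for fixed $m$, he computed the limiting mean and variance of the squared error $T$. We remove the restriction on $m$. We give the mean with an error bound uniform over $2\le m<n$, and the asymptotic variance and limit law in every regime. The statistic is asymptotically normal if and only if $m\to\infty$. The fixed-$m$ variance formula, once a sign is corrected, remains valid if and only if $m^{d/2}(\log m)^d=o(n)$. Past this threshold a second term takes over, and the standard deviation is in general the wrong normalisation. For instance, if $m/n\to\rho\in(0,1)$, the standardised statistic converges to $\mathcal N(0,1/d!)$.

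**Keywords:** U-statistics of growing order, sub-sampling, ranks, independence, Irwin–Hall distribution

**AMS Subject Classification:** 62G20, 62G10, 62G30, 60F05

## 1. Introduction

This paper describes the error of the sub-sampled rank estimator of Collet (2007, 2013) when the components of the observations are independent. The sub-sample size $m$ acts as an inverse bandwidth, so it must grow with $n$ if the estimator is to recover a copula density. The main result of Collet (2013), his Theorem 3.3, gives the limiting mean and variance of the squared error $T$ for fixed $m$ only.

For fixed $m$ the estimator is a U-statistic in the sense of Hoeffding (1948). In dimension 2 it is a linear function of the pattern frequencies of a random permutation, whose fluctuations are described by Janson, Nakamura and Zeilberger (2015) and Even-Zohar (2020). Baringhaus and Grübel (2026) treat all pattern lengths together, with weights that make long patterns negligible.

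For U-statistics of growing order, see Frees (1989), Song, Chen and Kato (2019) and Ritzwoller and Syrgkanis (2024). Their normal approximations rest on the dominance of the Hájek projection, which fails here when $m$ is proportional to $n$. The closest statistic with a growing smoothing parameter is the $L^2$ statistic of Belalia et al. (2017), built on a different estimator, the Bernstein copula density. We know of no earlier limit theorem for $T$ with growing $m$.

For every fixed dimension $d\ge2$, we prove the following.

- Collet's formula for the mean holds for all $2\le m<n$, with an explicit error bound, after one of its constants is made to depend on $n$.
- When $m$ and $n-m$ tend to infinity, the variance is asymptotically a sum of two explicit terms. The second is invisible for fixed $m$.
- In the same range $T$ is asymptotically normal, but only a fraction of the second term appears in the limit law. This fraction is a value of the Irwin–Hall distribution function.
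- In the two remaining cases, $m$ fixed and $n-m$ fixed, the limits are respectively a weighted sum of chi-squares and a normal law. The first case corrects a sign in Collet's variance formula.

## 2. Description of the estimation method

### 2.1. Notation and principles

Write $[n]=\{1,\dots,n\}$. Let $X_i=(X_{i1},\dots,X_{id})$, $i\in[n]$, be independent copies of a vector with **independent components and continuous marginals**. Throughout, $d\ge2$ is fixed and $2\le m<n$.

For $i\in S\subset[n]$, let $R_l(i,S)$ be the rank of $X_{il}$ among $(X_{ul})_{u\in S}$, and let $\mathbf R(i,S)=(R_l(i,S))_{l\le d}$. The estimator and its squared error are
$$
\hat P_n(\mathbf r)=\frac1{m\binom nm}\sum_{|S|=m}\sum_{i\in S}\mathbf 1\{\mathbf R(i,S)=\mathbf r\},
\qquad
T=m^d\sum_{\mathbf r\in[m]^d}\big(\hat P_n(\mathbf r)-m^{-d}\big)^2 .
$$

The results involve two scales,
$$
N=\frac{m(n-m)}n,\qquad M=\frac{m^2}N=\frac{m}{1-m/n}.
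$$
We have $N\le\min(m,n-m)\le2N$ and $m\le M\le n^2$. If $m=o(n)$, both scales are equivalent to $m$. We also set
$$
\lambda_k=\prod_{s=1}^k\frac{(m-s)(n+s)}{(m+s)(n-s)},\qquad
\Lambda_p=\sum_{k=1}^{m-1}\lambda_k^p,\qquad
\beta_j(m)=1-(1-m)^{1-j}.
$$
Finally, $G_d$ is the Irwin–Hall distribution function, that of a sum of $d$ independent uniform variables on $[0,1]$. Thus $G_d(1)=1/d!$, $G_d(d/2)=1/2$ and $G_d(d)=1$.

### 2.2. Examples

If $m=d=2$, then $T$ is the square of Kendall's tau. Hence $nT$ converges in law to $\frac49\chi_1^2$, whose variance is $32/81$.

The excluded value $m=n$ gives the constant $T=n^{d-1}-1$. So the behaviour of $T$ must depend on $n-m$ as well as on $m$.

## 3. Theoretical results

**Why are there two variance terms?** The estimator is an average of $n$ bumps, one for each observation. Its squared norm contains the inner products of distinct bumps and the squared norm of each bump. These two parts have asymptotic variances
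$$
A_n=2\Big(\frac{\pi M}8\Big)^{d/2},\qquad
B_n=\frac1n\Big(\frac{M\log N}{2\pi}\Big)^d .
$$
A similar split is familiar for chi-square statistics with many cells (Morris 1975). Here the bumps become narrow near the corners of the cube. Part of $B_n$ is due to positions so extreme that a typical sample contains none of them, and that part is absent from the limit law.

**Theorem 3.1.** *Let $e_n=\sum_{j=2}^d\binom dj\beta_j(m)^2\Lambda_1^j$.*

*(a) There is a constant $C$, depending only on $d$, such that for all $2\le m<n$,*
$$
|n\,\mathbb E(T)-e_n|\le C\,M^{d/2}/n .
$$

*(b) If $m\to\infty$ and $n-m\to\infty$, then $e_n\sim(\pi M/4)^{d/2}$ and*
$$
n^2\,\mathbb V(T)\sim A_n+B_n .
$$

*(c) Under the same assumption,*
$$
\frac{nT-e_n}{s_n}\Rightarrow\mathcal N(0,1),
\qquad
s_n^2=A_n+G_d\Big(\frac{\log n}{\log N}\Big)B_n .
$$

The number $e_n$ is Collet's limiting mean with his constant $S_1$ replaced by $1+\Lambda_1$.

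**The two ends of the range.** These reduce to U-statistics of fixed order. Put $\lambda_k^\infty=\prod_{s\le k}\frac{m-s}{m+s}$ and $S_2=1+\sum_{k=1}^{m-1}(\lambda_k^\infty)^2$. This is Collet's constant $S_2$. With $b_{k,r}(x)=\binom krx^r(1-x)^{k-r}$, put
$$
f_k=\sum_{r=0}^kb_{k,r}^2,\qquad
p_k=\int_0^1f_k=\frac{4^k}{(2k+1)\binom{2k}k},\qquad
\vartheta_k=\int_0^1(f_k-p_k)^2 .
$$
The value of $p_k$ follows from $\sum_r\binom{2r}r\binom{2k-2r}{k-r}=4^k$, as in Collet (2013).

**Proposition 3.2.** *(a) If $m$ is fixed, then*
$$
nT\Rightarrow\sum_{I\subset[d],\,|I|\ge2}\beta_{|I|}(m)^2\sum_{\mathbf k\in[m-1]^I}\Big(\prod_{l\in I}\lambda^\infty_{k_l}\Big)Z_{I,\mathbf k}^2
$$
*with independent standard normal $Z_{I,\mathbf k}$, and*
$$
n^2\,\mathbb V(T)\to V_\infty(m):=2\sum_{j=2}^d\binom dj\beta_j(m)^4(S_2-1)^j .
$$

*(b) If $k=n-m\ge1$ is fixed, then $(T-\mathbb ET)/\sqrt{\mathbb V(T)}\Rightarrow\mathcal N(0,1)$ and*
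$$
n^2\,\mathbb V(T)\sim n^{2d-1}\sum_{j=2}^d\binom dj\beta_j(2k+1)^2\,p_k^{2(d-j)}\vartheta_k^j .
$$

**Corollary 3.3.** *Let $m=m_n$ satisfy $2\le m<n$.*

*(a) Some affine normalisation of $T$ converges to $\mathcal N(0,1)$ if and only if $m\to\infty$.*

*(b) If $m\to\infty$, then $n^2\mathbb V(T)\sim V_\infty(m)$ if and only if $m^{d/2}(\log m)^d=o(n)$.*

*(c) The variable $(T-\mathbb ET)/\sqrt{\mathbb V(T)}$ has the following limits.*

| Sub-sample size | Limit law |
|---|---|
| $m=\lfloor n^\gamma\rfloor$, $0<\gamma<2/d$ | $\mathcal N(0,1)$ |
| $m=\lfloor n^\gamma\rfloor$, $2/d\le\gamma<1$ | $\mathcal N(0,G_d(1/\gamma))$ |
| $m/n\to\rho\in(0,1)$ | $\mathcal N(0,1/d!)$ |

**A correction.** By the binomial theorem,
$$
V_\infty(m)=2\sum_{s=0}^4\binom4s(m-1)^s\Big(1+\frac{S_2-1}{(1-m)^s}\Big)^d-2m^4 .
$$
This agrees with Theorem 3.3 of Collet (2013) except in the term $s=3$. The numerator there should be $m^3-3m^2+3m-S_2$, and it is printed with $+S_2$. For $m=d=2$ the printed formula gives $32/81+640/9$, against the value $32/81$ of Section 2.2.

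The wrong sign adds about $16dS_2$. This produces the positive term linear in $d$ in Collet's Corollary 3.4, and with it the apparent near-linear growth in the dimension. For $m=10$ the two formulas give:

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $V_\infty(10)$ | 3.5 | 12.8 | 33.0 | 74.4 | 158.8 |
| printed formula | 69.9 | 112.5 | 166.1 | 241.0 | 359.0 |

## 4. Use for independence testing

Let $z_{1-\alpha}$ be the standard normal quantile. By Theorem 3.1(c), rejecting independence when $nT>e_n+z_{1-\alpha}s_n$ has asymptotic level $\alpha$ whenever $m$ and $n-m$ tend to infinity.

Using the exact standard deviation in place of $s_n$ can give the wrong level. For $d=2$ and $m\sim n/2$, a nominal level of 5% becomes about 1% in the limit.

These statements concern the complete average over sub-samples. We prove no rate of convergence. Since $B_n$ leads the neglected terms only by logarithmic factors, simulated critical values remain advisable when $B_n$ matters.

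## Appendix A. Proof of Theorem 3.1(a)

### A.1. Decomposition and notation

We may assume that the $X_i$ are uniform on $[0,1]^d$. Constants $C$ depend only on $d$ and on fixed exponents. Put $\mu=M^{d/2}$ and $v(x)=x(1-x)$. We drop the index $l$ in computations involving a single coordinate. The cited results (T1)–(T4) and three auxiliary lemmas are in Appendix D.

Give the functions on $[m]$ the inner product $\langle f,g\rangle=m^{-1}\sum_rf(r)g(r)$, and use the product structure on tensors. The function $h_l(i,S)=m\mathbf 1_{\{R_l(i,S)\}}-1$ is orthogonal to the constants, and
$$
\sum_{i\in S}h_l(i,S)=0. \tag{A1}
$$
For $I\subset[d]$, let $F_I$ be the average of $\bigotimes_{l\in I}h_l(i,S)$ over all pairs $(i,S)$. The function $m^d\hat P_n$ is the average of $\bigotimes_l(1+h_l(i,S))$, and $F_{\{l\}}=0$ by (A1). Orthogonality gives
$$
T=\sum_{|I|\ge2}\|F_I\|^2. \tag{A2}
$$
Each $F_I$ is a copy of the top component in dimension $|I|$. It is therefore enough to study $F=F_{[d]}$ for every $d\ge2$. Write $\beta=\beta_d(m)$.

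Let $R_{il}=R_l(i,[n])$. Given $R_{il}=a$, the rank $R_l(i,S)$ has the hypergeometric law
$$
H_a(r)=\binom{a-1}{r-1}\binom{n-a}{m-r}\Big/\binom{n-1}{m-1}.
$$
This is also its law when the data are fixed and $S\ni i$ is uniform. Define
$$
\bar h(a)=mH_a-1,\qquad K(a,b)=\langle\bar h(a),\bar h(b)\rangle,\qquad w(a)=K(a,a),
$$
$$
\tilde F=\frac1n\sum_i\bigotimes_l\bar h(R_{il}).
$$
By Lemma D.1, $K$ has zero row sums and $\sum_aw(a)=n\Lambda_1$.

### A.2. Two overlapping sub-samples

Let $|S\cap S'|=t$ and $c=m-t$. In one coordinate, $\mathbb E\langle h(i,S),h(j,S')\rangle$ equals $m\,\mathbb P(R(i,S)=R(j,S'))-1$. Call it $y(t)$ if $i=j$. For $i\ne j$, call it $y_0(t)$, $y_1(t)$ or $y_2(t)$, according to how many of $i,j$ lie in $S\cap S'$.

Conditioning on $X_i$ gives $y(t)=mp_c-1\ge0$. We will use
$$
p_c\le C(c+1)^{-1/2},\qquad p_c-p_{c+1}=\frac{p_c}{2c+3}. \tag{A3}
$$
By (A1), omitting cases that cannot occur,
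$$
c\,y_0+t\,y_1=0,\qquad c\,y_1+(t-1)y_2+y=0. \tag{A4}
$$

**Lemma A.1.** *For $0\le t<m$ we have $y_0(t)=\sum_{k\ge1}\binom tk\delta_k$, with $\delta_k\ge0$ independent of $t$. Moreover $y_0(t)\le4/\sqrt c$.*

*Proof.* Integrating $X_i$ out of $h(i,S)$ leaves a centred symmetric function of $m-1$ variables. The number $y_0(t)$ is the expected inner product of two copies sharing $t$ variables. The Hoeffding decomposition gives the first claim.

Let $i\in S\setminus S'$ and $r=R(i,S)$. The element of rank $r$ in $S'$ lies outside $S$ with probability $c(1+y_0)/m$. Condition on $X_i$ and on which observations lie below it, which determines $r$. Let $\ell$ and $\ell'$ count these observations in $S'$ and in $S'\setminus S$. The conditional probability is $\ell'/\ell$ if $r\le\ell$, and $(c-\ell')/(m-\ell)$ otherwise.

The variable $\ell$ is uniform on $\{0,\dots,m\}$. Given $\ell$, the variable $\ell'$ is hypergeometric, with mean $c\ell/m$ and variance at most its mean. By the symmetry between the two sides of $X_i$,
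$$
y_0\le2\,\mathbb E\Big[\Big|\frac{m\ell'}{c\ell}-1\Big|;\ \ell>0\Big]\le\frac2{m+1}\sum_{\ell=1}^m\sqrt{\frac m{c\ell}}\le\frac4{\sqrt c}.\qquad\square
$$

For $1\le t\le m$, put $\Psi(t)=(t-1)y_2^d+2c\,y_1^d+c^2y_0^d/t$.

**Lemma A.2.** *We have $\Psi(1)=(\beta^2-1)y(1)^d$ and $|\Psi(t)-\Psi(1)|\le C(t-1)(c+1)^{-d/2}$.*

*Proof.* By (A4), $y_1(1)=-y(1)/(m-1)$ and $y_0(1)=y(1)/(m-1)^2$. This gives $\Psi(1)$, and shows that $|\Psi(1)|\le Cm^{1-d/2}$. For the inequality we may assume $m\ge4$ and $t\ge2$. Let $t_0=\lfloor m/2\rfloor$.

If $t>t_0$, then $t-1\ge m/3$. Lemma A.1, (A3) and (A4) bound $|y_0|$, $|y_1|$ and $|y_2|$ by $C(c+1)^{-1/2}$. So $|\Psi(t)|\le Cm(c+1)^{-d/2}$, which suffices.

If $t\le t_0$, Lemma A.1 gives $y_0(t)/t\le y_0(t_0)/t_0\le Cm^{-3/2}$ and
$$
0\le y_0(t)-t\,y_0(1)\le\frac{t(t-1)}{t_0(t_0-1)}\,y_0(t_0)\le Ct(t-1)m^{-5/2}.
$$
Hence $|y_1(t)|\le Cm^{-1/2}$ and $|y_1(t)-y_1(1)|\le C(t-1)m^{-3/2}$. By (A3), $|y(t)-y(1)|\le C(t-1)m^{-1/2}$. Since $cy_1+y$ vanishes at $t=1$, (A4) now gives $|y_2(t)|\le Cm^{-1/2}$.

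Thus the first two terms of $\Psi$ differ from their values at $1$ by $O((t-1)m^{-d/2})$. The third, at $t$ or at $1$, is $O(t^{d-1}m^{2-3d/2})=O((t-1)m^{-d/2})$. $\square$

### A.3. Averaging over the overlap

Since the coordinates are independent,
$$
\sum_{i\in S,\,j\in S'}\mathbb E\prod_l\langle h_l(i,S),h_l(j,S')\rangle=t\big(y(t)^d+\Psi(t)\big).
$$
The overlap of two independent uniform $m$-subsets has mean $m^2/n$. Its size-biased law is that of the overlap of two independent uniform $m$-subsets containing $1$. From now on $t$ has this last law. Then
$$
n\mathbb E\|F\|^2=\mathbb E\,y(t)^d+\mathbb E\Psi(t),\qquad \mathbb E\,y(t)=\mathbb E\,w(R_1)=\Lambda_1. \tag{A5}
$$

The variable $c=m-t$ is hypergeometric. Its mean is $N'=(m-1)(n-m)/(n-1)\in[N/2,N]$, and its variance is $N'^2/(n-2)$. By (T1) it is a sum of $m-1$ independent Bernoulli variables, and $t-1$ is the sum of their complements.

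Chernoff's bound gives $\mathbb E(c+1)^{-s}\le CN^{-s}$ for fixed $s>0$. In particular $\Lambda_1\le C\sqrt M$. Changing one Bernoulli variable changes $c+1$ by a factor of at most 2. Therefore
$$
\mathbb E\big[(t-1)(c+1)^{-s}\big]\le C\,\mathbb E(t-1)\,N^{-s}\le C\frac{m^2}nN^{-s}. \tag{A6}
$$
Similarly, the Efron–Stein inequality and (A3) give, for integers $s\ge1$,
$$
\mathbb V(y(t)^s)\le C\,\mathbb V(c)\,m^{2s}N^{-s-2}\le CM^s/n .
$$
Applying Cauchy–Schwarz to $\mathrm{Cov}(y^s,y)$ for $s=1,\dots,d-1$, we get $\mathbb E\,y(t)^d=\Lambda_1^d+O(\mu/n)$.

Lemma A.2 and (A6) give $\mathbb E\Psi(t)=\Psi(1)+O(\mu/n)$, because $m^2N^{-d/2}\le\mu$. By (A3) and (A6),
$$
0\le\Lambda_1-y(1)\le C\sqrt M\min(1,M/n)\le C\sqrt M\,m/n .
$$
Since $|\beta^2-1|\le C/m$, it follows that $\Psi(1)=(\beta^2-1)\Lambda_1^d+O(\mu/n)$. Substituting in (A5),
$$
n\mathbb E\|F\|^2=\beta^2\Lambda_1^d+O(\mu/n). \tag{A7}
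$$
Summing over $I$ in (A2) proves Theorem 3.1(a).

## Appendix B. Proof of Theorem 3.1(b) and (c)

Here $N\to\infty$. Put $L=\log N$, $\sigma^2=A_n+B_n$ and $\omega=n^{-1}\sum_aw(a)^2$. Lemmas D.1 and D.2 give $e_n\sim(\pi M/4)^{d/2}$ and
$$
2\Lambda_2^d\sim A_n,\qquad \omega^d/n\sim B_n,\qquad \mu^2/n=o(\sigma^2). \tag{B1}
$$
We first study $n\|\tilde F\|^2$, and then show that $F$ may be replaced by $\beta\tilde F$.

### B.1. From ranks to independent variables

We use a coupling in the manner of Hájek (1961). The variables $J_{il}=\lceil nX_{il}\rceil$ are independent and uniform on $[n]$. For $Z=R$ or $Z=J$, put
$$
D^Z=\frac1n\sum_i\prod_lw(Z_{il}),\qquad W^Z=\frac1n\sum_{i\ne j}\prod_lK(Z_{il},Z_{jl}).
$$
Then $n\|\tilde F\|^2=D^R+W^R$. As $K$ has zero row sums, $W^J$ is centred and uncorrelated with $D^J$. Hence
$$
\mathbb V(D^J+W^J)=\frac{\omega^d-\Lambda_1^{2d}}n+2\frac{n-1}n\Lambda_2^d\sim\sigma^2. \tag{B2}
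$$

**Lemma B.1.** *$\mathbb E(D^R-D^J)^2+\mathbb E(W^R-W^J)^2=o(\sigma^2)$.*

*Proof. Diagonal terms.* Both $D^R$ and $D^J$ have mean $\Lambda_1^d$. In one coordinate let $\chi=\mathbb E\,w(R_1)w(Z_1)\in[0,\omega]$. Since $\sum_iw(R_i)=n\Lambda_1$,
$$
n\,\mathrm{Cov}(D^R,D^Z)=\chi^d+(n-1)\Big(\frac{n\Lambda_1^2-\chi}{n-1}\Big)^d-n\Lambda_1^{2d}=\chi^d+O(M^dL).
$$
The error is $o(\omega^d)$ because $d\ge2$. For $Z=R$ we have $\chi=\omega$. So it suffices to show $\chi\ge(1-o(1))\omega$ for $Z=J$.

Given $X_1=x$, the variable $R_1-1$ is binomial with parameters $n-1$ and $x$. By Chebyshev's inequality and (D2), both $w(R_1)$ and $w(J_1)$ equal $(1+o_P(1))\sqrt{M/(4\pi v(x))}$, uniformly on $\{Nv(x)\ge L\}$. Hence
$$
\chi\ge(1-o(1))\int_{Nv(x)\ge L}\frac{M\,dx}{4\pi v(x)}\sim\omega .
$$

*Off-diagonal terms.* Let $a_2,a_1,a_0,b_1,b_0$ be the expectations of $K(Z_1,Z_2)$ multiplied respectively by
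$$
K(R_1,R_2),\quad K(R_1,R_3),\quad K(R_3,R_4),\quad w(R_1),\quad w(R_3).
$$
Then
$$
\mathbb E(W^RW^Z)=\frac{n-1}n\big[2a_2^d+4(n-2)a_1^d+(n-2)(n-3)a_0^d\big].
$$
The row sums and the trace of $K$ give
$$
(n-2)a_1=-a_2-b_1,\qquad(n-3)a_0=-2a_1-b_0,
$$
$$
(n-2)b_0=n\Lambda_1\,\mathbb EK(Z_1,Z_2)-2b_1 .
$$
Here $\mathbb EK(Z_1,Z_2)$ is $0$ or $-\Lambda_1/(n-1)$, and $\mathbb EK(Z_1,Z_2)^2\le\frac n{n-1}\Lambda_2$. By Cauchy–Schwarz, $|a_2|\le\frac n{n-1}\Lambda_2$ and $|b_1|\le\sqrt{2\omega\Lambda_2}\le CM$. So $|a_1|\le CM/n$ and $|a_0|\le CM/n^2$, and these two terms contribute $O(\mu^2/n)$. With $a_2$ now taken for $Z=J$,
$$
\mathbb E(W^R-W^J)^2\le4(\Lambda_2^d-a_2^d)+o(\sigma^2).
$$

Passing to subsequences, we may assume that $M/n$ is bounded below or tends to $0$. In the first case $\Lambda_2^d=o(B_n)$, and we are done.

In the second case $M\sim N\sim m=o(n)$. Condition on $X_1=x$ and $X_2=x+z/\sqrt m$. For $i=1,2$, both $R_i/n$ and $J_i/n$ equal $X_i+o_P(m^{-1/2})$. By (D1), for either choice of $Z$,
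$$
\frac{K(Z_1,Z_2)+1}{\sqrt m}\to\frac{e^{-z^2/(4v(x))}}{\sqrt{4\pi v(x)}}\quad\text{in probability}.
$$
We have $K+1\ge0$ and $a_2\ge\mathbb E[(K(R_1,R_2)+1)(K(J_1,J_2)+1)]-1$. Fatou's lemma gives
$$
\liminf\frac{a_2}{\sqrt m}\ge\int_0^1\!\!\int_{\mathbb R}\frac{e^{-z^2/(2v(x))}}{4\pi v(x)}\,dz\,dx=\sqrt{\frac\pi8}=\lim\frac{\Lambda_2}{\sqrt m}.\qquad\square
$$

### B.2. The remainder

Let $q_i$ be the law of $\mathbf R(i,S)$ when the data are fixed and $S\ni i$ is uniform. Thus $\hat P_n=n^{-1}\sum_iq_i$. Put $\tilde q_i=\bigotimes_lH_{R_{il}}$ and $\Delta_i=q_i-\tilde q_i$. The two laws have the same marginals, and $\tilde q_i$ is the conditional mean of $q_i$ given $X_i$ and $(R_{il})_l$.

**Lemma B.2.** *For each fixed $\epsilon\in(0,1)$, $\ \mathbb E\big(n\|F-\tilde F\|^2\big)^2\le Cn^{6\epsilon}(1+\mu/n)^2$.*

*Proof. Step 1: one observation.* Condition on $X_1=x$, and write $\mathbb E_x$ for the conditional expectation. For $\theta\in[-\pi,\pi]^d$, set
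$$
v_l=v(x_l),\quad\kappa=N\sum_lv_l\theta_l^2,\quad\Pi(x)=\prod_l(v_l+1/N),\quad U(x)=\min\big(n,1/\Pi(x)\big).
$$
The vectors $\zeta_u=(\mathbf 1\{X_{ul}<x_l\})_l$, $u\ge2$, are independent and have independent coordinates. Up to a fixed phase, the Fourier transform $\hat q_1(\theta)$ is the average over $S$ of $\prod_{u\in S\setminus\{1\}}e^{\mathrm i\theta\cdot\zeta_u}$.

Let $b=\min(m-1,n-m)\in[N/2,2N]$. We can generate $S\setminus\{1\}$ by drawing $b$ disjoint pairs and $m-1-b$ further indices, and then keeping one index of each pair at random. By Jensen's inequality,
$$
\mathbb E_x|\hat\Delta_1|^2\le\mathbb E_x|\hat q_1|^2\le\Big(\frac12+\frac12\prod_l\big(1-2v_l(1-\cos\theta_l)\big)\Big)^b\le e^{-\kappa/C}. \tag{B3}
$$

Now exchange $\zeta_{ul}$ and $\zeta_{u'l}$. Only the sets containing exactly one of $u,u'$ are affected. They form a fraction at most $CN/n$ of all sets, and they come in pairs $S_0\cup\{u\}$, $S_0\cup\{u'\}$. Apply the identity $zy+z'y'-z'y-zy'=(z-z')(y-y')$ to each pair. The change in $\hat q_1$ is then at most
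$$
\frac{CN}n\,|\theta_l|\,|\zeta_{ul}-\zeta_{u'l}|\sum_{l'\ne l}|\theta_{l'}|\,|\zeta_{ul'}-\zeta_{u'l'}| .
$$
The variables $|\zeta_{ul}-\zeta_{u'l}|$, $l\le d$, are independent Bernoulli with means $2v_l$.

Given also $(R_{1l})_l$, the $d$ sequences $(\zeta_{ul})_u$ are independently and uniformly permuted, and $\hat\Delta_1$ is centred. We apply Lemma D.3 conditionally and then average over the ranks:
$$
\mathbb E_x|\hat\Delta_1|^2\le\frac{C\kappa^2}n,\qquad
\mathbb E_x|\hat\Delta_1|^4\le\frac{CN^4}{n^2}\sum_{l\ne l'}\theta_l^4\theta_{l'}^4v_lv_{l'}\le\frac{C(1+\kappa)^4}{n^2\,\Pi(x)}.
$$
The last step uses $N\theta_l^2(v_l+1/N)\le\kappa+\pi^2$.

Since $|\hat\Delta_1|\le2$, these bounds give $\mathbb E_x|\hat\Delta_1|^4\le C(1+\kappa)^4U/n^2$, while (B3) gives $\mathbb E_x|\hat\Delta_1|^4\le4e^{-\kappa/C}$. Their geometric mean with weights $1-\epsilon$ and $\epsilon$ yields
$$
\mathbb E_x|\hat\Delta_1|^4\le Cn^{2\epsilon-2}\,U(x)\,e^{-\kappa/C}.
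$$

Let $\eta_i=m^d\sum_{\mathbf r}\Delta_i(\mathbf r)^2$. We have $\int e^{-\kappa/C}d\theta\le C'(N^d\Pi(x))^{-1/2}$. By Parseval's identity and Minkowski's inequality, $\mathbb E_x\eta_1^2\le Cn^{2\epsilon-2}\mu^2U(x)/\Pi(x)$. As $\int dx/\Pi(x)\le C\log^dn$,
$$
\mathbb E\big[\eta_1^2/U(X_1)\big]\le Cn^{3\epsilon}\mu^2/n^2. \tag{B4}
$$

*Step 2: localisation.* Let $\mathcal B_i$ be the cube of half-side $\sqrt N\log n$ centred at the mean of $q_i$. By (T2), $q_i$ and $\tilde q_i$ each give mass at most $2de^{-\log^2n}$ to its complement. Put $\nu_{\mathbf r}=\#\{i:\mathbf r\in\mathcal B_i\}$ and $\nu=\max_{\mathbf r}\nu_{\mathbf r}$.

The function $F-\tilde F$ is the orthogonal projection of $m^dn^{-1}\sum_i\Delta_i$ on the functions centred in each coordinate. Applying Cauchy–Schwarz at each $\mathbf r$, and then in $i$, we get for large $n$
$$
n\|F-\tilde F\|^2\le1+\frac{2\nu}n\sum_i\eta_i\le1+2\nu\Big(\bar U\cdot\frac1n\sum_i\frac{\eta_i^2}{U(X_i)}\Big)^{1/2}, \tag{B5}
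$$
where $\bar U=n^{-1}\sum_iU(X_i)$.

The condition $\mathbf r\in\mathcal B_i$ confines each $R_{il}$ to a fixed set of at most $Cn\log n/\sqrt M$ integers. The $p$-th factorial moment of $\nu_{\mathbf r}$ is therefore at most $(Cn\log^dn/\mu)^p$. By Markov's inequality with large $p$ and a union bound, $\nu\le n^\epsilon(1+n/\mu)$ outside an event whose probability decays faster than any power of $n$.

The same holds for the event $\bar U\le n^\epsilon$, since $U\le n$ gives $\mathbb Ee^{\bar U}\le e^{2\mathbb EU(X_1)}\le e^{C\log^dn}$.

On the exceptional events we use $n\|F-\tilde F\|^2\le4n^{d+1}$. Elsewhere (B4) and (B5) give the result. $\square$

**Lemma B.3.** *The variable $\xi=n\|F-\beta\tilde F\|^2$ satisfies $\mathbb E\xi\le C\mu/n$ and $\mathbb E\xi^2=o(\sigma^2)$.*

*Proof.* The quantity $\mathbb E\langle h(i,S),\bar h(R_j)\rangle$ equals $\Lambda_1$ if $j=i$. By (A1) and symmetry, it equals $-\Lambda_1/(m-1)$ if $j\in S\setminus\{i\}$, and $0$ if $j\notin S$. Thus $n\mathbb E\langle F,\tilde F\rangle=\beta\Lambda_1^d$. In the same way $n\mathbb E\|\tilde F\|^2=\beta_d(n)\Lambda_1^d$. Since $\beta_d(n)=1+O(1/n)$, (A7) gives the first claim.

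For the second, let $\delta=1/(5d+8)$, and suppose first that $m\le n^\delta$. A transposition in one coordinate affects a fraction at most $2m/n$ of the sub-samples. So it changes $F$, and also $\tilde F$, by at most $Cm^{d/2+1}/n$ in norm. Both are centred, and Lemma D.3 gives
$$
\mathbb E(n\|F\|^2)^4+\mathbb E(n\|\tilde F\|^2)^4\le Cm^{4d+8}. \tag{B6}
$$
By Hölder's inequality,
$$
\mathbb E\xi^2\le(\mathbb E\xi)^{2/3}(\mathbb E\xi^4)^{1/3}\le Cm^{(5d+8)/3}n^{-2/3}\to0 .
$$

If $m>n^\delta$, we use
$$
\xi\le2n\|F-\tilde F\|^2+2(\beta-1)^2n\|\tilde F\|^2 .
$$
Here $C\sigma\ge n^{\delta/2}+\mu/\sqrt n$. So Lemma B.2 with $\epsilon=\delta/7$ makes the first term $o(\sigma)$ in $L^2$. By Lemma B.1 and (B2), the second has $L^2$ norm at most $Cm^{2-2d}(\mu+\sigma)$. This is $o(\sigma)$, because $\mu/\sigma\le C\sqrt\mu\le Cm^{d/2}$. $\square$

### B.3. Calculation of the variance

Let $Y=\beta^2n\|\tilde F\|^2$. Then $\big|n\|F\|^2-Y\big|\le2\sqrt{Y\xi}+\xi$. By (B1), (B2) and Lemmas B.1 and B.3,
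$$
\mathbb E(Y\xi)\le\mathbb EY\,\mathbb E\xi+\sqrt{\mathbb V(Y)\,\mathbb E\xi^2}=O(\mu^2/n)+o(\sigma^2)=o(\sigma^2).
$$
As $\beta\to1$, the centred version of $n\|F\|^2$ is $D^J-\mathbb ED^J+W^J+o_{L^2}(\sigma)$.

The same result in dimension $j<d$ shows that the other terms of (A2), multiplied by $n$, have variance $O(M^{j/2}+(ML)^j/n)=o(\sigma^2)$. Therefore
$$
n(T-\mathbb ET)=D^J-\mathbb ED^J+W^J+o_{L^2}(\sigma). \tag{B7}
$$
With (B2), this proves Theorem 3.1(b).

### B.4. Convergence to the normal distribution

We have $\sigma^2/d!\le s_n^2\le\sigma^2$, and $n\mathbb ET-e_n=o(\sigma)$ by part (a). It remains to treat the right-hand side of (B7).

*Truncation.* Put $V_i=\prod_lw(J_{il})$ and $\tau^2=nM^dL^{d-1/2}$. Conditioning on $d-1$ coordinates, Lemma D.2 gives $\mathbb P(V_1>z)\le CM\omega^{d-1}/z^2$. Hence
$$
\mathbb E[V_1;V_1>\tau]\le CM\omega^{d-1}/\tau\le C\sqrt{B_n}\,L^{-3/4}.
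$$
Let $\bar V_i$ be $V_i\mathbf 1\{V_i\le\tau\}$ minus its mean. Then $D^J-\mathbb ED^J=n^{-1}\sum_i\bar V_i+o_{L^1}(\sigma)$.

Let $\mathbb P^*$ make the $J_{1l}$ independent, with probabilities proportional to $w(a)^2$. Then
$$
\mathbb E[V_1^2;V_1\le\tau]=\omega^d\,\mathbb P^*\Big(\sum_l\frac{\log(w(J_{1l})^2/M)}L\le\frac{\log n+(d-\frac12)\log L}L\Big).
$$
By Lemma D.2 the distribution function of the sum tends to $G_d$. The convergence is uniform because $G_d$ is continuous. Since $(\mathbb EV_1)^2=o(\omega^d)$,
$$
n^{-1}\mathbb E\bar V_1^2\sim G_d(\log n/L)\,B_n. \tag{B8}
$$

*Martingale argument.* We follow the method of Hall (1984), keeping the diagonal term. Let $g=K^{\otimes d}$, viewed as an operator for the uniform law on $[n]^d$, and let $g_2$ be the kernel of its square. The variables
$$
\Xi_j=\frac1n\Big(\bar V_j+2\sum_{i<j}g(J_i,J_j)\Big)
$$
are martingale differences with sum $n^{-1}\sum_i\bar V_i+W^J$. By (B1) and (B8), $\sum_j\mathbb E\Xi_j^2\sim s_n^2$.

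The matrix $K/n$ is a positive semidefinite contraction. So $n^{-1}\sum_bK(a,b)^2\le w(a)$ and $K(a,b)^2\le\frac12(w(a)^2+w(b)^2)$. With Lemma D.2 this gives
$$
\mathbb Eg_2(J_1,J_1)^2\le\omega^d,\qquad\mathbb Eg(J_1,J_2)^4\le\Big(\frac1n\sum_aw(a)^3\Big)^d\le CM^{2d}.
$$
Expanding the fourth power conditionally on $J_j$,
$$
\sum_j\mathbb E\Xi_j^4\le C\Big(\frac{\tau^2\omega^d}{n^3}+\frac{M^{2d}}{n^2}+\frac{\omega^d}n\Big)\le C\big(B_n^2L^{-1/2}+B_n\big)=o(\sigma^4).
$$

The sum of the conditional variances is
$$
\frac{\mathbb E\bar V_1^2}n+\frac4{n^2}\sum_i(n-i)(g\bar V)(J_i)+\frac4{n^2}\sum_{i,i'}\big(n-\max(i,i')\big)g_2(J_i,J_{i'}).
$$
The second term has variance at most $C\omega^d/n$, since $g$ is a contraction. The part $i=i'$ of the third term obeys the same bound. The part $i\ne i'$ is a degenerate sum, with variance at most $C\Lambda_4^d\le C\mu$. All three variances are $O(\sigma^2)=o(\sigma^4)$. So (T4) applies to $\Xi_j/s_n$, which proves Theorem 3.1(c).

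## Appendix C. Proofs of Proposition 3.2 and Corollary 3.3

We use the fact that a U-statistic with a bounded kernel of fixed order differs from its Hájek projection by $O(1/n)$ in $L^2$ (Hoeffding 1948).

### C.1. Proposition 3.2(a)

Let $\psi(x)=\mathbb E[h(i,S)\mid X_i=x]=(mb_{m-1,r-1}(x)-1)_r$. By (A1), $\mathbb E[h(j,S)\mid X_i=x]=-\psi(x)/(m-1)$ for $j\in S\setminus\{i\}$. So the Hájek projection of $F_I$ is
$$
\frac{\beta_{|I|}(m)}n\sum_i\bigotimes_{l\in I}\psi(X_{il}).
$$
These projections are uncorrelated for distinct $I$.

On centred functions, the covariance operator of $\psi$ is the matrix $(m\int b_{m-1,r-1}b_{m-1,s-1})_{r,s}$. This is the limit as $n\to\infty$ of the matrix $\Gamma$ in the proof of Lemma D.1. Its eigenvalues are thus $1$, on the constants, and the $\lambda_k^\infty$. The sum of its squared entries is $S_2$, which is the sum evaluated by Collet.

The central limit theorem and (A2) give the limit law. The bound (B6) gives convergence of the variance.

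### C.2. Proposition 3.2(b)

We have $n(T+1)/m^d=n^{-1}\sum_{i,j}\sum_{\mathbf r}q_i(\mathbf r)q_j(\mathbf r)$. For $i\ne j$ the inner sum is at most $1$, and it vanishes unless $|R_{il}-R_{jl}|\le k$ for all $l$. The number of such pairs has second moment $O(n^{2-d}+n^{4-2d})=O(1)$.

For $i=j$, draw two independent $k$-subsets of $[n]\setminus\{i\}$. The inner sum is the probability that, in each coordinate, they contain equally many observations below $X_i$. The two subsets are disjoint with probability $1-O(1/n)$. So, up to $O(1/n)$ in $L^2$, $n(T+1)/m^d$ is the U-statistic with non-symmetrised kernel
$$
\prod_l\mathbf 1\Big\{\sum_{u=1}^k\mathbf 1\{x_{ul}<x_{0l}\}=\sum_{u=k+1}^{2k}\mathbf 1\{x_{ul}<x_{0l}\}\Big\}.
$$

Up to a constant, its Hájek projection is the sample mean of $\prod_lf_k(x_l)+2k\prod_l\tilde f(x_l)$. Here $\tilde f$ is the conditional mean of one factor given $x_{1l}$. In dimension one the symmetrised kernel is constant, so $f_k+2k\tilde f$ is constant. Hence $\tilde f=p_k-(f_k-p_k)/(2k)$, and the centred summand is
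$$
\sum_{|I|\ge2}\beta_{|I|}(2k+1)\,p_k^{d-|I|}\prod_{l\in I}\big(f_k(x_l)-p_k\big).
$$
Its variance is the sum in the statement. It is positive because $f_k(0)=1>p_k$. The central limit theorem concludes the proof.

### C.3. Corollary 3.3

(a) If $m\to\infty$, every subsequence has a further subsequence covered by Theorem 3.1(c) or Proposition 3.2(b). Normalising by the median and the interquartile range then gives one normal limit along the whole sequence. Otherwise $m$ is constant along a subsequence, where $nT$ has a non-degenerate non-negative limit. Convergence of types excludes a normal limit.

(b) The argument of Lemma D.1 gives $S_2\sim\sqrt{\pi m/8}$, so $V_\infty(m)\sim2(\pi m/8)^{d/2}$. If $n-m$ is bounded along a subsequence, both conditions fail, by Proposition 3.2(b). Otherwise
$$
n^2\mathbb V(T)/V_\infty(m)\sim(M/m)^{d/2}(1+B_n/A_n).
$$
This tends to $1$ exactly when $m=o(n)$ and $M^{d/2}(\log N)^d=o(n)$, which is the stated condition.

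(c) The ratio $B_n/A_n$ tends to $0$ in the first row and to infinity in the other two. In those two rows, $\log n/\log N$ tends to $1/\gamma$ and to $1$ respectively. Theorem 3.1 gives the limits.

## Appendix D. Tools for the proof of Theorem 3.1

### D.1. Cited results

**(T1)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables. If $Y$ is any such sum, with variance $s^2>0$, and $\varphi$ is the standard normal density, then
$$
\sup_k\big|s\,\mathbb P(Y=k)-\varphi((k-\mathbb EY)/s)\big|\le C/s
$$
with an absolute constant. See Pitman (1997) for both facts. The bound is due to Platonov.

**(T2)** If $Y$ counts the marked items among $b$ drawn without replacement, then $\mathbb P(|Y-\mathbb EY|\ge z)\le2e^{-2z^2/b}$ (Hoeffding 1963). We apply this to a sub-sample or to its complement.

**(T3)** For a function $f$ of a uniform permutation of $[n]$, $\mathbb V(f)\le\frac{n-1}4\mathbb E(\nabla f)^2$, where $\nabla f$ is the change under a uniform transposition. This is the spectral gap found by Diaconis and Shahshahani (1981).

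**(T4)** Suppose a martingale difference array satisfies $\sum_j\mathbb E\Xi_j^4\to0$, and the sum of its conditional variances tends to $1$ in probability. Then $\sum_j\Xi_j\Rightarrow\mathcal N(0,1)$ (Hall and Heyde 1980, Corollary 3.1).

### D.2. The hypergeometric kernel

**Lemma D.1.** *The matrix $K/n$ is positive semidefinite and has zero row sums. Its non-zero eigenvalues are $\lambda_1,\dots,\lambda_{m-1}\in(0,1)$. If $N\to\infty$, then $\Lambda_p\sim\frac12\sqrt{\pi M/p}$ for each fixed $p\ge1$.*

*Proof.* We use the standard polynomial argument for two-step chains, as in Diaconis, Khare and Saloff-Coste (2008). The law $H_a(r)/n$ on $[n]\times[m]$ has uniform marginals. The chain $a\to r\to a'$ has matrix $(K+1)/n$, which gives the row sums. The chain $r\to a\to r'$ has matrix $\Gamma(r,r')=\frac mn\sum_aH_a(r)H_a(r')$, with the same non-zero eigenvalues.

With falling and rising factorials, Vandermonde's identities give
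$$
\mathbb E\big[(r-1)^{\underline k}\mid a\big]=(a-1)^{\underline k}\,\frac{(m-1)^{\underline k}}{(n-1)^{\underline k}},\qquad
\mathbb E\big[a^{\overline k}\mid r\big]=r^{\overline k}\,\frac{(n+1)^{\overline k}}{(m+1)^{\overline k}} .
$$
So $\Gamma$ is triangular on polynomials, with diagonal $1,\lambda_1,\dots,\lambda_{m-1}$. Passing from $K+1$ to $K$ removes the eigenvalue $1$.

The $s$-th factor of $\lambda_k$ is
$$
1-\frac{2s(n-m)}{(m+s)(n-s)}\le1-\frac sM ,
$$
so $\lambda_k\le e^{-k^2/(2M)}$. If $N\to\infty$ and $k=O(\sqrt M)$, then $k=o(m)$. The factors are then $1-(2+o(1))s/M$, and $\lambda_k\sim e^{-k^2/M}$. Dominated convergence of the Riemann sums finishes the proof. $\square$

Let $x_a=(a-1)/(n-1)$ and $v_a=v(x_a)$. The number $K(a,b)+1$ is $m$ times the probability that independent variables with laws $H_a$ and $H_b$ coincide. Their difference is a shifted Bernoulli sum, so (T1) gives
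$$
K(a,b)+1=\frac ms\Big[\varphi\Big(\frac{(m-1)(x_a-x_b)}s\Big)+O\Big(\frac1s\Big)\Big],\qquad s^2=\frac{(m-1)(n-m)}{n-2}(v_a+v_b). \tag{D1}
$$
Also $0\le w\le m$. Hence, when $N\to\infty$ and with $L=\log N$,
$$
w(a)^2\le\frac{CM}{v_a+1/N}\ \text{ for all }a,\qquad w(a)^2\sim\frac M{4\pi v_a}\ \text{ uniformly on }\{Nv_a\ge L\}. \tag{D2}
$$

**Lemma D.2.** *Let $N\to\infty$ and let $J$ be uniform on $[n]$. Then*
$$
\mathbb P(w(J)>z)\le CM/z^2,\qquad\mathbb Ew(J)^3\le CM^2,\qquad\omega=\mathbb Ew(J)^2\sim\frac{ML}{2\pi}.
$$
*Under the law proportional to $w(a)^2$, the variable $\log(w(a)^2/M)/L$ converges in law to the uniform distribution on $[0,1]$.*

*Proof.* By (D2), $w(a)>z$ forces $v_a+1/N<CM/z^2$. As $N\le n$, this gives the tail bound. Integrating it up to $m\le M$ bounds the third moment.

Again by (D2), the indices with $Nv_a<L$ contribute $O(M\log L)$ to $\omega$. The others contribute $(1+o(1))ML/(2\pi)$. For fixed $u\in(0,1)$, those with $v_a\ge N^{-u}$ contribute $(u+o(1))ML/(2\pi)$. Finally, $\log(w(a)^2/M)=-\log v_a+O(1)$ on $\{Nv_a\ge L\}$. $\square$

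### D.3. Moments of functions of permutations

**Lemma D.3.** *Let $f$ be a centred function of $d$ independent uniform permutations of $[n]$, with values in a Euclidean space. Let $\nabla_lf$ be its change under a uniform transposition of the $l$-th permutation. For $p\in\{2,4,8\}$,*
$$
\mathbb E\|f\|^p\le Cn^{p/2}\sum_l\mathbb E\|\nabla_lf\|^p .
$$

*Proof.* For $p=2$, tensorise (T3) and sum over the coordinates of $f$. For $p=4$ and then $p=8$, put $u_p=(\mathbb E\|f\|^p)^{1/p}$ and $z_p=\sqrt n\max_l(\mathbb E\|\nabla_lf\|^p)^{1/p}$. Apply the tensorised inequality to $\|f\|^{p/2}$. The mean value theorem and Hölder's inequality give
$$
u_p^p\le u_{p/2}^p+Cu_p^{p-2}z_p^2 .
$$
Since $u_{p/2}\le Cz_{p/2}\le Cz_p$, it follows that $u_p\le Cz_p$. $\square$
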